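# Optimal tilting and the error patterns that admit a quantum joint typicality lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical coding proofs sort the competitors of a message into classes, design one test per class, and combine the tests by intersections and unions. Sen extended this argument to quantum outputs for the classes of a multiple access channel, and asked for a lemma that handles arbitrary negative hypotheses. We answer the question for finite dimensional negative hypotheses that are mixtures of channel outputs over the classes of arbitrary partitions.

To each such *error pattern* we attach a number $\Gamma$, given by a semidefinite program. Tests can be intersected after a perturbation of size $\delta$, at the cost of a factor $\Gamma^2/\delta^2$ in the rejection probability. The fidelity form of the classical union-of-intersections bound holds without perturbation, and its best constant over all states is exactly $\Gamma$. Using a recent theorem on idempotent Schur multipliers, we then classify the families of patterns that admit a uniform joint typicality lemma. They are precisely those whose classes are defined by comparing boundedly many labels for equality, as in a multiple access channel. For every other family the classical argument fails completely on some states, whatever small perturbation or ancilla is allowed.

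We also prove a one-shot packing lemma for arbitrary codebooks, and show that the union bound over Hamming distances is false for every binary channel with distinct nonorthogonal pure outputs.

## 1. Introduction

Many achievability proofs in network information theory share one step [2]. The decoder has several reasons to reject a candidate message, it has a test for each reason, and it runs all the tests on the same channel output. When the output is quantum, the tests need not commute and this step has no direct meaning.

Sen [1] recovered the step for multiple access channels by slightly *tilting* the channel outputs. His lemma needs negative hypotheses built from products of marginals, and he posed the removal of this restriction as an open problem. We determine what its removal costs when the hypotheses are indexed by classical messages.

### 1.1 Error patterns in the classical setting

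Let $A$ be a finite set of *candidates* and $B$ a finite set of *competitors*. An **error pattern** is a map $c:A\times B\to[l]$. It assigns to each candidate $a$ a partition of $B$ into the *classes* $\{b:c(a,b)=j\}$. In a multiple access channel, $c(a,b)$ is the set of senders whose messages differ. In the method of types, it is the joint type of two codewords, or their Hamming distance.

An **instance** of $c$ consists of:

- positive semidefinite operators $\rho_a$, $\sigma_b$ whose sums $\rho:=\sum_a\rho_a$ and $\sigma:=\sum_b\sigma_b$ are states;
- tests $0\le T_{a,j}\le\mathbb 1$.

The test $T_{a,j}$ should accept the positive hypothesis $\rho_a$ and reject the negative hypothesis $\sum_{b:c(a,b)=j}\sigma_b$. The total errors of the two kinds are

$$
\alpha:=\sum_{a,j}\operatorname{Tr}[(\mathbb 1-T_{a,j})\rho_a],\qquad
\beta:=\sum_{a,b}\operatorname{Tr}[T_{a,c(a,b)}\sigma_b].
$$

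Suppose all these operators are diagonal. Then the intersection $\Pi_a:=\min_jT_{a,j}$ satisfies

$$
\Pi_a\le T_{a,j}\ \text{ for all } j,\qquad \mathbb 1-\Pi_a\le\sum_j(\mathbb 1-T_{a,j}).\tag{1}
$$

The union $\max_a\Pi_a$ rejects $\rho$ with probability at most $\alpha$ and accepts $\sigma$ with probability at most $\beta$. In particular the fidelity obeys

$$
F(\rho,\sigma)\le\sqrt\alpha+\sqrt\beta.\tag{2}
$$

This is the classical argument recorded in [1, Fact 1]. The pattern plays no role in it.

### 1.2 A qubit channel on which the argument fails

For quantum states the pattern matters. Take a binary channel whose outputs are distinct nonorthogonal pure states, and codes of length $n$ with minimum distance proportional to $n$. Class the competitors of a codeword by Hamming distance.

We shall see that each class has a test that *never* accepts a competitor in the class, and rejects the true codeword with exponentially small probability. Classically, such tests would prove that the codes are decodable. But the codes can have rate above the capacity of the channel.

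This rules out more than an exact intersection of tests. A small perturbation of the channel cannot make these codes decodable, so tilting and augmentation cannot repair the argument either.

### 1.3 Extending the argument to the quantum setting

If every negative hypothesis could be perturbed separately, one would simply tilt each in its own direction. In a coding problem, however, $\sigma_b$ is a channel output. It is perturbed once, and the same perturbation must serve all candidates.

Let $E_a$ be the $B\times B$ matrix whose $(b,b')$ entry is $1$ if $c(a,b)=c(a,b')$ and $0$ otherwise. We define the **tilting number** $\Gamma=\Gamma(c)$ by

$$
\Gamma^2:=\min\Big\{\max_bY_{bb}\ :\ Y\ge E_a\text{ for all }a\in A\Big\},\tag{3}
$$

where $Y$ is real symmetric and $\ge$ is the semidefinite order. The matrix $Y$ will be the Gram matrix of the tilting directions. Our results are as follows.

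1. **Intersections (Theorem 1).** For every pattern, (1) has a quantum version after a tilt of size $\delta$. The first inequality suffers no loss, and the second loses a factor $\Gamma^2/\delta^2$.

2. **Unions of intersections (Theorem 2).** Every instance satisfies $F(\rho,\sigma)\le\Gamma\sqrt\alpha+\sqrt\beta$.

3. **Converse (Theorem 3).** For every pattern, the constant $\Gamma$ in this inequality is the best possible. If $\Gamma>1$, some instance has $\beta=0$ and $\alpha\le1/\Gamma$, although $\rho$ and $\sigma$ are at trace distance at most $2/\Gamma$. If $\Gamma\ge2$ and $\delta\le1/4$, the factor $\Gamma^2/\delta^2$ is optimal up to a universal constant.

4. **Classification (Theorem 4).** The tilting number is bounded on a family of patterns if and only if the classes can be defined by comparing boundedly many labels for equality. The number of classes is unrestricted.

5. **Decoding (Theorem 5).** For any codebook and pattern, a function of the message can be decoded with error $O(\Gamma\sqrt\alpha+\sqrt\beta)$, where $\beta$ counts only competitors with a different function value. The whole message can be decoded with error $O(\Gamma^2\alpha+\beta)$, where $\beta$ counts all other messages.

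Thus the multiple access structure that Sen exploited is, in the sense of item 4, necessary for any lemma of this kind that is valid for all states.

The converses concern worst-case states, so special ensembles may allow better constants. The classification applies to items 1 and 2. For decoding the whole message we have an upper bound and counterexamples, but no classification (see Section 8).

### 1.4 Related work

The simultaneous decoding problem was raised by Fawzi *et al.* [3] and solved by Sen [1], from whom we take the idea of tilting. Ding *et al.* [4] derived a multiparty packing lemma from his result. Wilde [5] recently recast the construction using deterministic weak labels on a fixed ensemble indexed by a product of message sets. We adopt that viewpoint.

For $k$ senders and a fixed total perturbation, the loss in [1] is doubly exponential in $k$, and the loss in [5] is $2^{O(k\log k)}$. For this pattern we find $\Gamma^2\le5^k$, with equality in the limit of large message sets.

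Two other patterns have been studied for decoding. Cheng [6] treated a single class. Cheng and Liu [7] and Lee and Lami [8] treated the pattern in which each competitor is its own class. Both have $\Gamma=1$, and Theorem 5 contains them with weaker numerical constants.

Earlier impossibility results concern composite hypotheses that may not be perturbed [9, 10], or the simultaneous smoothing of marginals [11]. They leave room for a lemma of Sen's type. Indeed, a pattern with a single candidate always has $\Gamma=1$.

The tilting number is a vector-valued version of the factorisation norm $\gamma_2$, which equals the Schur multiplier norm [12]. Propositions 1–3 adapt the standard duality for that norm [13], and resemble arguments in the quantum adversary method [14]. The necessity half of Theorem 4 rests on the structure theorem of Beke, Goh, Hatami, Jaffe and Naylor [15].

### 1.5 Organisation of the paper

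Section 2 lists the facts we use, and Section 3 develops the tilting number. Section 4 proves the joint typicality lemma, Section 5 its converse, and Section 6 the classification. Section 7 treats decoding, and Section 8 lists open problems.

## 2. Preliminaries

Hilbert spaces are finite dimensional. We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the Schatten norms, $|X|:=\sqrt{X^*X}$, and $e_j$ for standard basis vectors. We often use $\|X^*V\|_1\le\|X\|_2\|V\|_2$.

The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. By polar decomposition,

$$
F(XX^*,VV^*)=\|X^*V\|_1.\tag{4}
$$

For states, the trace distance is $d(\rho,\sigma):=\frac12\|\rho-\sigma\|_1$ and the purified distance is $\sqrt{1-F^2}$. The least sum of the two error probabilities of a test between $\rho$ and $\sigma$ is $1-d(\rho,\sigma)$.

**Fact 1** (Fuchs–van de Graaf [16]). *For states, $1-F\le d\le\sqrt{1-F^2}$.*

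**Fact 2** (Powers–Størmer [17]). *For $G,D\ge0$, we have $\|\sqrt G-\sqrt D\|_2^2\le\|G-D\|_1$.*

**Fact 3** (Araki–Yamagami [18]). *For square matrices, $\big\||X|-|V|\big\|_2\le\sqrt2\,\|X-V\|_2$.*

For a matrix $C$, the norm $\gamma_2(C)$ is the least value of $\max_r\|u_r\|\max_b\|v_b\|$ over factorisations $C_{rb}=\langle u_r|v_b\rangle$.

**Fact 4** (Beke–Goh–Hatami–Jaffe–Naylor [15]). *For every $\gamma$ there is an integer $k(\gamma)$ with the following property. Every finite $0/1$ matrix $C$ with $\gamma_2(C)\le\gamma$ can be written as*

$$
C_{rb}=\sum_{i=1}^{k(\gamma)}\varepsilon_i\,\mathbf 1[s_i(r)=m_i(b)],
$$

*with signs $\varepsilon_i=\pm1$ and integer-valued functions $s_i$, $m_i$.*

This is the finite form of their theorem that every idempotent Schur multiplier is a finite signed sum of contractive ones. We use it only in Section 6.

## 3. The tilting number of a pattern

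Let $C_a$ be the $[l]\times B$ matrix with columns $e_{c(a,b)}$, so that $E_a=C_a^*C_a$. Since $E_a$ has unit diagonal, $\Gamma\ge1$. Equality holds when $E_a$ does not depend on $a$.

An optimal solution of (3) supplies the tilting directions.

**Proposition 1.** *There are a Hilbert space $\mathcal K$, vectors $v_b\in\mathcal K$ of norm $\Gamma$, and contractions $R_a:\mathcal K\to\mathbb C^l$ such that $R_av_b=e_{c(a,b)}$ for all $a,b$.*

**Proof.** The minimum in (3) is attained, by compactness. Add a nonnegative diagonal matrix to an optimal $Y$ so that every diagonal entry equals $\Gamma^2$. Let $v_b$ be the columns of $\sqrt Y$.

The constraint $Y\ge C_a^*C_a$ says that $\|C_az\|\le\|\sqrt Yz\|$ for every $z$. Hence $\sqrt Yz\mapsto C_az$ is a well-defined contraction on the range of $\sqrt Y$. Extend it by zero to obtain $R_a$. ∎

**Proposition 2.** *Let $X_{a,j}:\mathcal H_a\to\mathcal H$ and $V_b:\mathcal H'_b\to\mathcal H$ be operators. The block matrix $H$ with blocks $H_{ab}:=X_{a,c(a,b)}^*V_b$ satisfies*

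$$
\|H\|_1\le\Gamma\Big(\sum_{a,j}\|X_{a,j}\|_2^2\Big)^{1/2}\Big(\sum_b\|V_b\|_2^2\Big)^{1/2}.
$$

**Proof.** Put

$$
\tilde X_a:=(\mathbb 1\otimes R_a^*)\sum_jX_{a,j}\otimes e_j,\qquad \tilde V_b:=V_b\otimes v_b.
$$

Then $\tilde X_a^*\tilde V_b=H_{ab}$. So $H=\tilde X^*\tilde V$, where $\tilde X$ and $\tilde V$ are the rows with blocks $\tilde X_a$ and $\tilde V_b$. It remains to note that $\|\tilde X_a\|_2^2\le\sum_j\|X_{a,j}\|_2^2$ and $\|\tilde V_b\|_2=\Gamma\|V_b\|_2$. ∎

The dual of (3) shows that this estimate is sharp. A **witness** consists of a finite set $\mathcal I$, elements $a_i\in A$ for $i\in\mathcal I$, and real vectors $x=(x_{ij})_{i\in\mathcal I,j\in[l]}$ and $y=(y_b)_{b\in B}$. Its matrix is

$$
U_{ib}:=x_{i,c(a_i,b)}\,y_b .
$$

**Proposition 3.** *Every witness satisfies $\|U\|_1\le\Gamma\|x\|\|y\|$. Some witness has $\|x\|=\|y\|=1$ and $\|U\|_1=\Gamma$.*

**Proof.** The inequality is Proposition 2 with $\mathcal H=\mathbb C$.

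Program (3) is strictly feasible, so semidefinite duality gives

$$
\Gamma^2=\max\Big\{\sum_a\operatorname{Tr}[Z_aE_a]\ :\ Z_a\ge0,\ \ \sum_aZ_a\text{ is diagonal of trace }1\Big\}.\tag{5}
$$

Take a real optimal solution and write $Z_a=\sum_{i:a_i=a}z_iz_i^T$. Define $y_b\ge0$ by $\sum_iz_iz_i^T=\operatorname{diag}(y_b^2)$. Let $O_{ib}:=z_i(b)/y_b$ if $y_b>0$, and $O_{ib}:=0$ otherwise. Then $z_i(b)=O_{ib}y_b$ in all cases. The nonzero columns of $O$ are orthonormal, so $\|O\|_\infty\le1$.

Set $x_{ij}:=(C_{a_i}z_i)_j/\Gamma$. By (5), both $x$ and $y$ are unit vectors, and

$$
\|U\|_1\ge\sum_{i,b}U_{ib}O_{ib}=\sum_{i,j}x_{ij}(C_{a_i}z_i)_j=\Gamma.\qquad∎
$$

We now evaluate $\Gamma$ for the multiple access channel.

**Proposition 4.** *Let $A=B=[q]^k$, and let $c(a,b)$ be the set of coordinates in which $a$ and $b$ differ. Then*

$$
\Big(5-\frac{12}q+\frac8{q^2}\Big)^k\le\Gamma^2\le5^k .
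$$

**Proof.** Here $E_a$ is a tensor product of the matrices for $k=1$. Tensor powers of feasible solutions of (3) and (5) remain feasible, so it suffices to take $k=1$.

For real $z$ with coordinate sum $t$,

$$
z^TE_az=z_a^2+(t-z_a)^2\le3\|z\|^2+2t^2.
$$

The right side is a quadratic form with diagonal $5$, which gives the upper bound.

For the lower bound, let $u$ be the all-ones vector and take $Z_a:=\frac1q(e_a-\frac2qu)(e_a-\frac2qu)^T$. The vectors $e_a-\frac2qu$ are the columns of a reflection, so $\sum_aZ_a=\mathbb 1/q$. The objective in (5) equals $(1-2/q)^2+(2-2/q)^2$. ∎

## 4. The joint typicality lemma for an arbitrary pattern

We first prove the quantum version of (1).

**Theorem 1** (Intersection case). *Let $c$ be a pattern and $0<\delta<1$. There is a Hilbert space $\mathcal L$ with unit vectors $|0\rangle$ and $|\phi_b\rangle$, $b\in B$, depending only on $c$ and $\delta$, such that $\langle0|\phi_b\rangle=\sqrt{1-\delta^2}$ and the following holds. For any tests $T_{a,j}$ on any $\mathcal H$, there are projectors $\Pi_a$ on $\mathcal H\otimes\mathcal L$ satisfying, as operators on $\mathcal H$:*

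1. *$\langle\phi_b|\Pi_a|\phi_b\rangle\le T_{a,c(a,b)}$ for all $a,b$;*
2. *$\mathbb 1-\langle0|\Pi_a|0\rangle\le\dfrac{\Gamma^2}{\delta^2}\displaystyle\sum_j(\mathbb 1-T_{a,j})$ for all $a$.*

**Proof.** Take $\mathcal K$, $v_b$, $R_a$ from Proposition 1. Let $\mathcal L:=\mathbb C|0\rangle\oplus\mathcal K$, extend $R_a$ by $R_a|0\rangle=0$, and put

$$
|\phi_b\rangle:=\sqrt{1-\delta^2}\,|0\rangle+\frac\delta\Gamma\,v_b,\qquad\kappa:=\frac{\Gamma\sqrt{1-\delta^2}}\delta .
$$

Define $L_a:\mathcal H\otimes\mathcal L\to\mathcal H$ by

$$
L_a:=\mathbb 1\otimes\langle0|-\kappa\sum_j(\mathbb 1-T_{a,j})\otimes e_j^*R_a .
$$

For $h\in\mathcal H$ we have

$$
L_a(h\otimes|0\rangle)=h,\qquad L_a(h\otimes|\phi_b\rangle)=\sqrt{1-\delta^2}\;T_{a,c(a,b)}h.\tag{6}
$$

The cross terms in $L_aL_a^*$ vanish because $R_a|0\rangle=0$. Since $R_aR_a^*\le\mathbb 1$,

$$
\mathbb 1\le L_aL_a^*\le\mathbb 1+\kappa^2\sum_j(\mathbb 1-T_{a,j})^2.\tag{7}
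$$

Let $\Pi_a:=L_a^*(L_aL_a^*)^{-1}L_a$, the projector onto the range of $L_a^*$. By (7), $\Pi_a\le L_a^*L_a$. Claim 1 follows from (6) and $T^2\le T$.

Equation (6) also gives $\langle0|\Pi_a|0\rangle=(L_aL_a^*)^{-1}$. Claim 2 follows from (7) and the inequality $\mathbb 1-Z^{-1}\le Z-\mathbb 1$ for $Z>0$. ∎

**Remark.** In an instance, replace $\sigma_b$ by $\sigma_b\otimes|\phi_b\rangle\langle\phi_b|$. Their sum is within purified distance $\delta$ of $\sigma\otimes|0\rangle\langle0|$. The single test $\Pi_a$ then rejects every negative hypothesis at least as well as the test designed for it. The total rejection probability of the operators $\rho_a\otimes|0\rangle\langle0|$ is at most $\Gamma^2\alpha/\delta^2$.

In a channel, the positive hypotheses carry labels too. The triangle inequality then bounds their total rejection probability by $(\Gamma\sqrt\alpha/\delta+\delta)^2$.

The quantum version of (2) needs no perturbation.

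**Theorem 2** (General case). *Every instance of $c$ satisfies*

$$
F(\rho,\sigma)\le\Gamma\sqrt\alpha+\sqrt\beta .
$$

*In particular, some test between $\rho$ and $\sigma$ has total error at most $\Gamma\sqrt\alpha+\sqrt\beta$.*

**Proof.** By (4), $F(\rho,\sigma)$ is the trace norm of the matrix with blocks $\sqrt{\rho_a}\sqrt{\sigma_b}$. Put

$$
X_{a,j}:=(\mathbb 1-T_{a,j})\sqrt{\rho_a},\qquad N_{ab}:=T_{a,c(a,b)}\sqrt{\sigma_b}.
$$

Then $\sum_{a,j}\|X_{a,j}\|_2^2\le\alpha$ and $\|N\|_2^2\le\beta$. Moreover

$$
\sqrt{\rho_a}\sqrt{\sigma_b}=X_{a,c(a,b)}^*\sqrt{\sigma_b}+\sqrt{\rho_a}\,N_{ab}.\tag{8}
$$

The matrix formed by the first terms has trace norm at most $\Gamma\sqrt\alpha$, by Proposition 2. The matrix formed by the second terms is $\operatorname{diag}(\sqrt{\rho_a})\,N$, whose trace norm is at most $\sqrt\beta$. The last assertion follows from Fact 1. ∎

## 5. The converse

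We want to exclude every lemma in the style of [1], so we use a permissive definition.

**Definition 1.** An instance **admits an $\eta$-intersection** if there are a quantum channel $\mathcal E$, positive semidefinite operators $\rho'_a$, $\sigma'_b$ whose sums $\rho'$, $\sigma'$ are states, and tests $\Pi_a$, such that each of the following is at most $\eta$:

$$
\tfrac12\sum_a\|\rho'_a-\mathcal E(\rho_a)\|_1,\qquad
\tfrac12\sum_b\|\sigma'_b-\mathcal E(\sigma_b)\|_1,
$$

$$
\sum_a\operatorname{Tr}[(\mathbb 1-\Pi_a)\rho'_a],\qquad
\sum_{a,b}\operatorname{Tr}[\Pi_a\sigma'_b].
$$

The channel $\mathcal E$ accounts for embeddings into larger spaces, ancillas and shared randomness. The perturbations may depend on the whole instance.

**Theorem 3.** *Let $c$ be any pattern.*

1. *If $F(\rho,\sigma)\le K\sqrt\alpha$ for every instance with $\beta=0$, then $K\ge\Gamma$.*
2. *If $\Gamma>1$, some instance has $\beta=0$, $\alpha\le1/\Gamma$ and $d(\rho,\sigma)\le2/\Gamma$. If $\Gamma\ge6$, this instance admits no $\frac1{16}$-intersection.*
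3. *If $\Gamma\ge2$ and $0<\delta\le\frac14$, some instance has $\beta=0$, $\alpha\le6\delta^2/\Gamma^2$ and the following property. Let $\mathcal E$ be a channel, and let $\sigma'$ be a state within purified distance $\delta$ of $\mathcal E(\sigma)$. Then any tests $\Pi_a$ with $\operatorname{Tr}[\Pi_a\sigma']=0$ for all $a$ satisfy*
$$
\sum_a\operatorname{Tr}[(\mathbb 1-\Pi_a)\mathcal E(\rho_a)]\ge\tfrac14.
$$

Claim 3 shows that the factor $\Gamma^2/\delta^2$ in Theorem 1 cannot be lowered by more than a factor $24$ in this range. All three claims come from one construction.

**Proposition 5.** *For every pattern and every $0<p<1$, there is an instance with*

$$
\beta=0,\qquad\alpha\le\frac p{(1-p)\Gamma^2},\qquad F(\rho,\sigma)=\sqrt p,\qquad\sigma\ge p\,(\rho-gg^*),
$$

*where $g$ is a vector with $\|g\|^2\le1/\Gamma$.*

**Proof.** Take the optimal witness of Proposition 3 and a singular value decomposition $U/\Gamma=O_1^T\Sigma O_2$. Here $\Sigma$ is positive diagonal of trace one, and $O_1$, $O_2$ have orthonormal rows. Let $r_i$ and $g_b$ be the columns of $\sqrt\Sigma O_1$ and $\sqrt\Sigma O_2$. Then

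$$
\langle r_i|g_b\rangle=\frac{x_{i,c(a_i,b)}\,y_b}\Gamma,\qquad\sum_ir_ir_i^*=\sum_bg_bg_b^*=\Sigma.\tag{9}
$$

Also $\|\Sigma\|_\infty\le\|U\|_2/\Gamma\le1/\Gamma$.

Adjoin one orthogonal direction $|0\rangle$ and define

$$
\rho_a:=\sum_{i:a_i=a}r_ir_i^*,\qquad
s_b:=\sqrt p\,g_b+\sqrt{1-p}\,y_b|0\rangle,\qquad\sigma_b:=s_bs_b^*.
$$

Both $\rho=\Sigma$ and $\sigma$ are states. By (4) and (9), $F(\rho,\sigma)=\sqrt p\,\|U\|_1/\Gamma=\sqrt p$.

Let $T_{a,j}$ project onto the orthogonal complement of $\{s_b:c(a,b)=j\}$. Then $\beta=0$. By (9), the vector

$$
r_i-\sqrt{\frac p{1-p}}\;\frac{x_{ij}}\Gamma\,|0\rangle
$$

is orthogonal to every $s_b$ with $c(a_i,b)=j$. It therefore lies in the range of $T_{a_i,j}$, which gives

$$
\|(\mathbb 1-T_{a_i,j})r_i\|^2\le\frac{p\,x_{ij}^2}{(1-p)\Gamma^2}.
$$

Summing over $i$ and $j$ proves the bound on $\alpha$.

Finally, let $V$ be the matrix with columns $s_b$, and put $g:=\sqrt\Sigma O_2y$. Then $\|g\|^2\le\|\Sigma\|_\infty\le1/\Gamma$. The row of $V$ indexed by $|0\rangle$ is a multiple of $y^T$, so

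$$
\sigma=VV^*\ge V(\mathbb 1-yy^T)V^*=p\,(\Sigma-gg^*).\qquad∎
$$

**Proof of Theorem 3.** For Claim 1, Proposition 5 gives $K\ge\Gamma\sqrt{1-p}$. Let $p\to0$.

For Claim 2, take $p=1-1/\Gamma$. Then $\alpha\le1/\Gamma$ and

$$
\rho-\sigma\le(1-p)\rho+p\,gg^*.
$$

The right side is positive with trace at most $2/\Gamma$, so $d(\rho,\sigma)\le2/\Gamma$.

Suppose the instance admits an $\eta$-intersection. Then $d(\rho',\sigma')\le2/\Gamma+2\eta$. The operators $\rho'_a$, $\sigma'_b$, $\Pi_a$ form an instance of the pattern with one class, whose tilting number is $1$. By Theorem 2 and Fact 1,

$$
1-\frac2\Gamma-2\eta\le F(\rho',\sigma')\le2\sqrt\eta.
$$

This is false for $\eta=1/16$ and $\Gamma\ge6$.

For Claim 3, take $p=4\delta^2\le1/4$, so that $\alpha\le16\delta^2/(3\Gamma^2)$. Let $Q$ project onto the kernel of $\sigma'$. Then $\Pi_a\le Q$ for every $a$, and

$$
1-\delta^2\le F(\mathcal E(\sigma),\sigma')^2\le1-\operatorname{Tr}[Q\,\mathcal E(\sigma)].
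$$

Since $\rho\le\sigma/p+gg^*$, we obtain

$$
\sum_a\operatorname{Tr}[\Pi_a\mathcal E(\rho_a)]\le\operatorname{Tr}[Q\,\mathcal E(\rho)]\le\frac{\delta^2}p+\frac1\Gamma\le\frac34.\qquad∎
$$

## 6. The patterns with bounded tilting number

**Definition 2.** A pattern is a **$k$-sender pattern** if there are tuples $m(b)\in\mathbb Z^k$, reference tuples $s(a,j)\in\mathbb Z^k$, and families $\mathcal S(a,j)$ of subsets of $[k]$, such that

$$
c(a,b)=j\iff\{i:m_i(b)=s_i(a,j)\}\in\mathcal S(a,j).
$$

Thus each competitor carries the messages of $k$ senders. Membership of a class depends only on which of these messages agree with a reference tuple.

**Theorem 4.**

1. *Every $k$-sender pattern has $\Gamma^2\le32^k$.*
2. *Every pattern with $\Gamma\le\gamma$ is a $k(\gamma)$-sender pattern, with $k(\gamma)$ as in Fact 4.*

*Neither bound depends on $|A|$, $|B|$ or the number of classes.*

**Proof.** For Claim 2, consider the $0/1$ matrix with rows $(a,j)$, columns $b$ and entries $\mathbf 1[c(a,b)=j]$. By Proposition 1 these entries equal $\langle R_a^*e_j|v_b\rangle$, so the $\gamma_2$ norm is at most $\gamma$. Fact 4 supplies the tuples. Take every $\mathcal S(a,j)$ to be $\{S:\sum_{i\in S}\varepsilon_i=1\}$.

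For Claim 1, let $S\subseteq[k]$ and partition $B$ according to the restriction $m_S(b)$. Call the parts *$S$-blocks*. Write $z(P):=\sum_{b\in P}z_b$, and let $J_S$ be the matrix of the quadratic form $\sum_Pz(P)^2$, where $P$ runs over the $S$-blocks. It has unit diagonal.

Fix $a$. Each class of $a$ is a disjoint union of at most $2^k$ nonempty *cells*

$$
\Lambda(s,S):=\{b:\ m_i(b)=s_i\text{ exactly when }i\in S\}.
$$

The cells obtained from all the classes of $a$ are pairwise disjoint.

We claim that an $S$-block contains at most $2^k$ of these cells with agreement set $S$. This follows from a standard rank argument. Let $\Lambda(s^1,S),\dots,\Lambda(s^r,S)$ be such cells, and choose $b^t\in\Lambda(s^t,S)$. The number

$$
\prod_{i\notin S}\big(m_i(b^t)-s^u_i\big)
$$

is nonzero exactly when $b^t\in\Lambda(s^u,S)$, that is, when $t=u$. These numbers therefore form a matrix of rank $r$. Expanding the product writes that matrix as a sum of at most $2^k$ matrices of rank at most one. Hence $r\le2^k$.

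By inclusion–exclusion,

$$
z(\Lambda(s,S))=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\,z\big(\{b:m_{S'}(b)=s_{S'}\}\big).
$$

Applying Cauchy–Schwarz twice gives

$$
z^TE_az\le2^k\sum_{\text{cells}}z(\Lambda(s,S))^2
\le4^k\sum_{\text{cells}}\ \sum_{S'\supseteq S}z\big(\{b:m_{S'}(b)=s_{S'}\}\big)^2 .
$$

Fix $S'$ and an $S'$-block. There are at most $2^k$ choices of $S\subseteq S'$. For each of them the block lies in a unique $S$-block, so by the claim it arises from at most $2^k$ cells. It thus occurs at most $4^k$ times in the last sum.

We conclude that $E_a\le16^k\sum_{S'}J_{S'}$. The right side is independent of $a$ and has diagonal $32^k$. ∎

**Remark.** In Claim 2 we may concatenate the $l$ reference tuples of each candidate and repeat $m(b)$ accordingly. Then $c(a,b)$ becomes a fixed function of the set of coordinates in which two tuples of length $l\,k(\gamma)$ agree. So $c$ is obtained from the ordinary multiple access pattern of Proposition 4 by selecting or repeating rows and columns and merging classes.

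**Corollary 1.** *For any family $\mathcal P$ of patterns, the following are equivalent.*

1. *For every $\eta>0$ there is $\epsilon>0$ such that every instance of a pattern in $\mathcal P$ with $\alpha,\beta\le\epsilon$ admits an $\eta$-intersection.*
2. *For every $\eta>0$ there is $\epsilon>0$ such that every instance of a pattern in $\mathcal P$ with $\alpha,\beta\le\epsilon$ has a test between $\rho$ and $\sigma$ of total error at most $\eta$.*
3. *The tilting number is bounded on $\mathcal P$.*
4. *For some $k$, every member of $\mathcal P$ is a $k$-sender pattern.*

**Proof.** Theorem 4 shows that 3 and 4 are equivalent. Statement 3 implies 1 by Theorem 1, with $\mathcal E$ appending $|0\rangle$ and $\delta\le\eta$. It implies 2 by Theorem 2. If 3 fails, the instances in Claim 2 of Theorem 3 violate both 1 and 2. ∎

## 7. One-shot packing lemma for arbitrary codebooks

Let $M$ be a finite message set. Let $\omega_m\ge0$ be the channel output for message $m$, weighted by its prior, so that $\omega:=\sum_m\omega_m$ is a state. Let $c$ be a pattern on $M\times M$, with tests $T_{m,j}$.

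A network receiver often needs only part of the message, so we let it decode a function $f(m)$. Put

$$
\alpha:=\sum_{m,j}\operatorname{Tr}[(\mathbb 1-T_{m,j})\omega_m],\qquad
\beta_f:=\sum_{m,m':\,f(m)\ne f(m')}\operatorname{Tr}[T_{m,c(m,m')}\omega_{m'}].
$$

The receiver applies the pretty good measurement $\{\omega^{-1/2}\omega_m\omega^{-1/2}\}_m$ and outputs $f$ of the outcome. Let $P_f$ be its error probability.

**Theorem 5.** *For every $f$,*

$$
P_f\le2\Gamma\sqrt\alpha+\sqrt{\beta_f}.
$$

*If $f$ is injective, then*

$$
P_f\le\big(5\Gamma\sqrt\alpha+3\sqrt{\beta_f}\big)^2\le50\,\Gamma^2\alpha+18\,\beta_f .
$$

**Proof.** We compare the Gram matrix with its block diagonal part, as in [8]. Let $V$ be the row with blocks $\sqrt{\omega_m}$. Put $G:=V^*V$ and $D:=\operatorname{diag}(\omega_m)$.

Let $\mathcal O$ be the map that deletes the blocks $(m,m')$ with $f(m)=f(m')$. It is the identity minus a pinching. Hence it has norm at most $2$ for $\|\cdot\|_1$, and it is a contraction for $\|\cdot\|_2$. Put $D_f:=G-\mathcal O(G)\ge0$.

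Since $\sqrt G=V^*\omega^{-1/2}V$, the probability of sending $m'$ and observing $m$ is $\|(\sqrt G)_{mm'}\|_2^2$. As $\mathcal O(\sqrt{D_f})=0$,

$$
P_f=\|\mathcal O(\sqrt G)\|_2^2\le\Delta^2,\qquad\text{where }\Delta:=\|\sqrt G-\sqrt{D_f}\|_2.\tag{10}
$$

Let $X_{m,j}:=(\mathbb 1-T_{m,j})\sqrt{\omega_m}$. For any row $W=(W_{m'})_{m'}$, let $H[W]$ be the matrix with blocks $X_{m,c(m,m')}^*W_{m'}$. Splitting the blocks of $G$ as in (8) gives

$$
G-D_f=\mathcal O(H[V])+\sqrt D\,N,\qquad\|N\|_2^2\le\beta_f.\tag{11}
$$

By Proposition 2, $\|G-D_f\|_1\le2\Gamma\sqrt\alpha+\sqrt{\beta_f}$. Fact 2 and (10) now give the first bound.

Suppose $f$ is injective, so that $D_f=D$. Enlarge the common target space of $V$ and the $X_{m,j}$ so that $V=W\sqrt G$ with $W$ unitary. Then

$$
H[V]=H[W]\sqrt D+H\big[W(\sqrt G-\sqrt D)\big].
$$

The first term involves no loss from the pattern, because

$$
\|H[W]\|_2^2\le\sum_{m,j}\sum_{m'}\|X_{m,j}^*W_{m'}\|_2^2=\sum_{m,j}\|X_{m,j}\|_2^2\le\alpha .
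$$

The second term has trace norm at most $\Gamma\sqrt\alpha\,\Delta$, by Proposition 2.

Substitute this into (11) and take Hermitian parts. With $K:=\frac12\big(N+\mathcal O(H[W])^*\big)$, we get

$$
G-D=\sqrt DK+K^*\sqrt D+\Xi,
$$

where

$$
\|K\|_2\le\tfrac12\big(\sqrt\alpha+\sqrt{\beta_f}\big),\qquad\|\Xi\|_1\le2\Gamma\sqrt\alpha\,\Delta .
$$

Equivalently, $G-|\sqrt D+K|^2=\Xi-K^*K$. By Facts 2 and 3,

$$
\begin{aligned}
\Delta&\le\big\|\sqrt G-|\sqrt D+K|\big\|_2+\big\||\sqrt D+K|-\sqrt D\big\|_2\\
&\le\sqrt{\|\Xi\|_1}+(1+\sqrt2)\|K\|_2\\
&\le\tfrac12\Delta+\Gamma\sqrt\alpha+(1+\sqrt2)\|K\|_2 .
\end{aligned}
$$

Thus $\Delta\le2\Gamma\sqrt\alpha+(1+\sqrt2)(\sqrt\alpha+\sqrt{\beta_f})$. Since $\Gamma\ge1$, the second bound follows from (10). ∎

Averaging over codebooks gives an inner bound with arbitrary pair distributions. Recall that $2^{-D_H^\epsilon(\xi\|\xi')}$ is the least probability of accepting $\xi'$ by a test that accepts $\xi$ with probability at least $1-\epsilon$.

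**Corollary 2.** *Let $x\mapsto\tau_x$ be a classical–quantum channel, and let the random codewords $(X_m)_{m\in M}$ each have law $p$. Suppose that for $m\ne m'$ the law of $(X_m,X_{m'})$ is $p_{c(m,m')}$, and that each message has at most $N_j$ other messages in class $j$. Define*

$$
\xi:=\sum_xp(x)|x\rangle\langle x|\otimes\tau_x,\qquad
\xi_j:=\sum_{x,x'}p_j(x,x')|x\rangle\langle x|\otimes\tau_{x'}.
$$

*For any $\epsilon_j\in[0,1)$, the expected error in decoding a uniform message is at most*

$$
50\,\Gamma^2\sum_j\epsilon_j+18\sum_jN_j\,2^{-D_H^{\epsilon_j}(\xi\|\xi_j)},
$$

*where $j$ runs over the classes that occur for $m\ne m'$.*

**Proof.** An optimal test for $\xi$ against $\xi_j$ may be taken in the form $\sum_x|x\rangle\langle x|\otimes T_{x,j}$. Apply Theorem 5 with $\omega_m=\tau_{X_m}/|M|$ and $T_{m,j}=T_{X_m,j}$, using $\mathbb 1$ for the remaining classes. Then take expectations. ∎

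For symmetric patterns with boundedly many classes, the requirement $\alpha=O(\Gamma^{-2})$ is necessary for decoding arbitrary functions.

**Proposition 6.** *Let $c$ be a pattern with $l$ classes, $c(m,m')=c(m',m)$ and $\Gamma>1$. There are outputs $\omega_m$, tests, and a function $f:M\to\{0,1\}$ such that $\beta_f=0$ and $\alpha\le(l+1)/(\Gamma-1)^2$, while every decoder for $f$ errs with probability at least $1/15$.*

**Proof.** We first find a bipartition of $M$ that retains a large tilting number. Take an optimal witness $U$ for $c$, and let $U^0$ keep its entries with $a_i=b$. The columns of $U^0$ have disjoint supports, so $\|U^0\|_1\le1$ by Cauchy–Schwarz.

For a uniformly random $A\subseteq M$, let $U^A$ keep the entries with $a_i\in A$ and $b\notin A$. Then $U-U^0=4\,\mathbb E\,U^A$. The corresponding restrictions of $x$ and $y$ each have expected squared norm $1/2$. Proposition 3 therefore gives a set $A$, with complement $B$, such that

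$$
\Gamma':=\Gamma(c|_{A\times B})\ge\frac{\Gamma-1}2 .
$$

Now take an optimal witness $x,y$ for $c|_{A\times B}$, and vectors $r_i$, $g_b$ as in (9). Adjoin orthonormal directions $|0\rangle,|1\rangle,\dots,|l\rangle$ and put

$$
r'_i:=\frac1{\sqrt2}\Big(r_i+\sum_jx_{ij}|j\rangle\Big),\qquad s_b:=\frac1{\sqrt2}\big(g_b+y_b|0\rangle\big).
$$

Let $\omega_a:=\frac12\sum_{i:a_i=a}r'_i(r'_i)^*$ and $\omega_b:=\frac12s_bs_b^*$, and let $f$ be the indicator of $A$. The two values of $f$ are equally likely. By (4), their conditional states have fidelity $1/2$. By Fact 1, every decoder errs with probability at least $\frac12(1-\sqrt3/2)>1/15$.

Let $T_{m,j}$ project onto the common kernel of the $\omega_{m'}$ with $c(m,m')=j$ and $f(m')\ne f(m)$. Then $\beta_f=0$. Whenever $c(a_i,b)=j$, equation (9) gives

$$
\Big(r'_i-\frac{x_{ij}}{\sqrt2\,\Gamma'}|0\rangle\Big)\perp s_b,\qquad
\Big(s_b-\frac{y_b}{\sqrt2\,\Gamma'}|j\rangle\Big)\perp r'_i .
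$$

Summing the squared corrections as in Proposition 5, and using the symmetry of $c$, we obtain $\alpha\le(1+l)/(4\Gamma'^2)$. ∎

The classical bound also fails for decoding the whole message. We first prove the claim of Section 1.2.

**Proposition 7.** *Consider the binary channel with pure outputs satisfying $\langle\psi_0|\psi_1\rangle=\theta\in(0,1)$. Take any code of length $n$ and minimum distance at least $\eta n$, with $\eta>0$, a uniform prior and $f$ injective. Class competitors by Hamming distance. Then there are tests with*

$$
\beta_f=0,\qquad\alpha\le n\,\theta^{2\eta^2n}.
$$

*For sufficiently small fixed $\eta$, there are such codes whose optimal decoding error tends to $1$ as $n\to\infty$.*

**Proof.** Write $\psi_a$ for the output of a word $a$. Fix $a$ and $1\le w\le n$, and let $\Psi$ be the average of $\psi_b$ over all words $b$ at distance $w$ from $a$. For each such $b$ we have $\langle\psi_b|\psi_a\rangle=\theta^w$ and, by symmetry, $\langle\psi_b|\Psi\rangle=\|\Psi\|^2$. So the projection of $\psi_a$ onto the span of these $\psi_b$ is $\theta^w\Psi/\|\Psi\|^2$.

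Two independent words at distance $w$ from $a$ have expected distance $2w(1-w/n)$ from each other. Jensen's inequality gives $\|\Psi\|^2\ge\theta^{2w(1-w/n)}$. The squared length of the projection is therefore at most $\theta^{2w^2/n}$.

For $w\ge\eta n$, let $T_{a,w}$ project onto the orthogonal complement of that span. For smaller $w$, let $T_{a,w}=\mathbb 1$. These tests have the stated errors.

The channel has capacity $h(\frac{1-\theta}2)<1$, where $h$ is the binary entropy. The Gilbert–Varshamov bound gives codes of rate at least $1-h(\eta)$, which exceeds the capacity for small $\eta$. The strong converse for classical–quantum channels [19] says that the error then tends to $1$. ∎

**Remark.** Two classes already suffice for such a failure. Let $q$ be prime and $k=\lfloor\sqrt q\rfloor$. For a uniform message $m\in\mathbb F_q^2$, put

$$
\psi_m:=\frac1{\sqrt{k+1}}\Big(|0\rangle+\sum_{i=1}^k|i,\,m_1+im_2\rangle\Big).
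$$

Distinct messages have overlap $j/(k+1)$ with $j\in\{1,2\}$. Let $j$ be their class. The vector $\psi_m-j(k+1)^{-1/2}|0\rangle$ is orthogonal to every competitor in class $j$. Hence there are tests with $\beta_f=0$ and $\alpha\le5/(k+1)$. But these are $q^2$ states in dimension $kq+1$, so the success probability is at most $(kq+1)/q^2\to0$.

## 8. Conclusion and open problems

For hypotheses indexed by classical messages, one semidefinite program governs the intersections and unions of quantum tests. Its primal solution gives the tilt, and its dual solution gives the states on which the bound is tight. Its value stays bounded exactly on patterns of multiple access type. Three questions remain.

The first is to classify the patterns that permit a union bound when only the whole message is to be decoded. This class is strictly larger than that of Corollary 1. The pattern that records whether $m<m'$ has unbounded tilting number, because triangular truncation has unbounded Schur multiplier norm [20]. Yet testing the candidates in increasing order decodes the whole message with error at most $4(\alpha+\beta_f)$, by Gao's union bound [21]. Proposition 7 shows that the class does not contain all patterns.

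The second concerns negative hypotheses that are overlapping mixtures of channel outputs, or that arise by applying channels to several quantum registers. Our exact constants are proved only for partitions.

The third is whether covering arguments, which [1] also asks about, have a similar invariant and classification.
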